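\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\X}{(X_n)_{n\in{\mathbb Z}}}
\newcommand{\pro}{{\mathbb P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\covar}{\operatorname{Cov}}
\newcommand{\F}{{\mathcal F}}

\title{Bootstrap Central Limit Theorem for Chains of Infinite Order
via Word Counting
\footnotetext{{\em AMS subject classification. Primary}\/ 62F40, 60F05;
{\em secondary} 60G10, 62G09.\\
{\em Keywords and phrases}: bootstrap, chains of infinite order,
return times, central limit theorem.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

We give a short proof of the bootstrap Central Limit Theorem of Collet,
Duarte and Galves for chains of infinite order on a finite alphabet.
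One application of the Borel--Cantelli Lemma shows that every
admissible word appears in all sufficiently long windows of the sample.
Lindeberg's condition then follows by a deterministic count. No Markov
approximation, coupling or mixing estimate is used, and the theorem is
obtained for a wider range of parameters.

\section{Introduction.}\label{intro}

In this paper we give an elementary proof of the main theorem of
Collet, Duarte and Galves (2005). Their bootstrap cuts a realization of
a chain of infinite order at the returns of its initial word $w$ of
length $k$, and resamples the first $m_k=[e^{\alpha k}]$ pieces. The
theorem says that, for almost every realization, the normalized mean of
the resampled sequence is asymptotically Gaussian. The original proof
establishes a bootstrap theorem for Markov chains of growing order and
transfers it to the chain by a coupling. It relies on moment estimates
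for the blocks, on the approximation bound of Fern\'andez and Galves
(2002), and on a Central Limit Theorem with random index, obtained from
the mixing result of Bressaud, Fern\'andez and Galves (1999). We know
of no other proof.

The idea of our proof is that the blocks need not be even approximately
independent. Given the sample, the resampled blocks are i.i.d.\ by
construction, and it is enough to show that no centered block sum
dominates the sum of their squares. Let $\delta$ be the lower bound on
the nonzero transition probabilities. Every admissible word of length
$\ell$ appears in the sample with gaps at most about $\delta^{-\ell}$.
Applied to $w$, this bounds each block sum by about $\delta^{-k}$.
Applied to a word formed by two copies of $w$ and a suitable short word
between them, it bounds the sum of squares from below by about
$m_k\delta^{2k}$. Hence $\alpha>4\ln(1/\delta)$ suffices.

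The bootstrap is due to Efron (1979). Resampling of excursions was
studied for Markov chains by Athreya and Fuh (1992) and by Bertail and
Cl\'emen\c{c}on (2006), while blocks of deterministic length go back to
Carlstein (1986) and K\"unsch (1989). For the origins of chains of
infinite order see Doeblin and Fortet (1937) and Harris (1955). The
reducibility that forbidden transitions can cause in such chains is
discussed by Gallesco, Gallo and Takahashi (2025).

From Collet, Duarte and Galves we keep the reduction to Lindeberg's
condition and the successive conditioning of their Lemma 3.4, both of
which are redone below. Counting the occurrences of a well chosen
pattern is an old device, familiar from Kesten (1963). Joining words by
connectors of bounded length is standard for shifts of finite type (see
Lind and Marcus, 1995), and the comparison of averages along loops at
the end of the paper is the periodic orbit idea of Liv\v{s}ic (1971).
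The only results we use without proof are the Borel--Cantelli Lemma,
Poincar\'e's recurrence theorem and Lindeberg's theorem.

Section \ref{nota} contains the definitions and the statements. Section
\ref{preliminary} gives three lemmas on words. In section
\ref{proofsmall} we show that each block is negligible, and in section
\ref{proofboot} we deduce the Central Limit Theorem.

\section{Notations, definitions and statement of the main result.}
\label{nota}

Let $A$ be a finite alphabet and let $\X$ be a stationary $A$-valued
process with transition probabilities $p(a|x)$, where $a\in A$ and
$x=(x_{-1},x_{-2},\ldots)$ is the past. Put
$X_{i,j}=(X_i,\ldots,X_j)$ and $\F_n=\sigma(X_j:j\le n)$, and fix
$f:A\to{\mathbb R}$. The hypotheses of Collet, Duarte and Galves are
the following.

\medskip\noindent${\bf H_1}$\quad
$\delta=\inf\{p(a|x):\ p(a|x)>0\}>0$.

\medskip\noindent${\bf H_2}$\quad
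$c=-\limsup_{j\to\infty}j^{-1}\ln\beta_j>0$, where $\beta_j$ is the
supremum of $|p(a|x)-p(a|y)|$ over $a\in A$ and over the pasts $x,y$
whose $j$ most recent symbols agree.

\medskip\noindent${\bf H_3}$\quad
$\sigma^2=\var(f(X_0))+2\sum_{j\ge1}\covar(f(X_0),f(X_j))>0$.

\medskip
We write $|u|$ for the length of a word $u$, $uv$ for concatenation,
and $S(u)=\sum_{j=1}^{|u|}f(u_j)$. A word $u$ is \emph{admissible} if
$\pro(X_{1,|u|}=u)>0$. Almost surely, all the words that occur in the
realization are admissible. A word $g$, possibly empty, \emph{joins}
$u$ to $v$ if $ugv$ is admissible. The chain is \emph{irreducible} if
every admissible word can be joined to every admissible word. This
holds if $p$ never vanishes, and it holds for every mixing chain.

We now describe the bootstrap, dropping the dependence on $k$ from some
of the symbols. Let $w=X_{1,k}$, and let $1=R_0<R_1<\cdots$ be the
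times $n\ge1$ at which $X_{n,n+k-1}=w$. By Poincar\'e recurrence there
are almost surely infinitely many. The blocks are the words
$\xi_i=X_{R_{i-1},R_i-1}$. Let $m_k=[e^{\alpha k}]$, where $[\cdot]$ is
the integer part, and let $I_1,\ldots,I_{m_k}$ be independent, uniform
on $\{1,\ldots,m_k\}$, and independent of the chain. The bootstrap
sample is the word $X^*=\xi_{I_1}\cdots\xi_{I_{m_k}}$, and its length is
denoted by $R^*_{m_k}-1$. Define
\[
\hat\mu_k=\frac{S(\xi_1\cdots\xi_{m_k})}{R_{m_k}-1}\,,\qquad
\mu_k^*=\frac{S(X^*)}{R^*_{m_k}-1}\,,\qquad
\sigma_k^*=\sqrt{\frac{\var^*\big(S(X^*)-\hat\mu_k|X^*|\big)}
{R^*_{m_k}-1}}\,,
\]
where $\var^*$ is the variance over the indices $I_j$, the realization
of the chain being fixed.

\begin{theorem}\label{boot}
Assume ${\bf H_1}$ and ${\bf H_2}$, and let $\alpha>4\ln(1/\delta)$.

{\rm (a)} If the chain is irreducible and satisfies ${\bf H_3}$, then
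for almost every realization
\begin{equation}\label{clt}
\frac{\sqrt{R^*_{m_k}-1}}{\sigma_k^*}\,\big(\mu_k^*-\hat\mu_k\big)
\stackrel{\mathcal D}{\longrightarrow}{\mathcal N}(0,1)
\qquad\text{as }k\to\infty\,.
\end{equation}

{\rm (b)} Without irreducibility or ${\bf H_3}$, almost every
realization satisfies either \eqref{clt} or $\sigma_k^*=0$ for all
large $k$.
\end{theorem}

Theorem 2.1 of Collet, Duarte and Galves asserts \eqref{clt} under
${\bf H_1}$--${\bf H_3}$ when $c>18\ln(1/\delta)$ and
$5\ln(1/\delta)<\alpha<c-\ln(1/\delta)$. All these parameters are
covered above. Irreducibility does not appear in their statement,
because they regard the chain as mixing by ${\bf H_1}$ and ${\bf H_2}$,
and mixing is used in their proof. However, ${\bf H_1}$ allows $p$ to
vanish, and then irreducibility has to be assumed. For example, take
$f(a)=a$, and let the process be identically $0$ with probability $1/2$
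and a sequence of independent fair signs otherwise. This Markov chain
satisfies ${\bf H_1}$--${\bf H_3}$ with $\delta=\sigma^2=1/2$ and
$c=\infty$, but the statistic in \eqref{clt} is $0/0$ with probability
$1/2$. Part (b) shows that nothing else can go wrong. Thus the original
statement is proved here in every case in which its statistic is
defined.

Theorem \ref{boot} will follow from an estimate on the centered block
sums. Put
\[
S_k(u)=S(u)-\hat\mu_k|u|\,,\qquad Z_i=S_k(\xi_i)\,,\qquad
V_k=\sum_{i=1}^{m_k}Z_i^2\,.
\]

\begin{theorem}\label{small}
Let the chain be irreducible and satisfy ${\bf H_1}$, ${\bf H_2}$ and
\begin{equation}\label{spread}
\sup\big\{S(y)-S(z):\ y,z\text{ admissible},\ |y|=|z|\big\}=\infty\,.
\end{equation}
If $\alpha>4\ln(1/\delta)$, then almost surely $V_k>0$ for all large
$k$, and
\[
\lim_{k\to\infty}\ \max_{1\le i\le m_k}Z_i^2/V_k=0\,.
\]
\end{theorem}

\section{Preliminary results}\label{preliminary}

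Throughout we assume ${\bf H_1}$ and ${\bf H_2}$, and we fix $L\ge1$
with $\beta_L<\delta$. This is our only use of ${\bf H_2}$. The first
two lemmas deal with forbidden transitions. If $p$ never vanishes they
are trivial, with $K=0$, and ${\bf H_2}$ is not needed at all.

\begin{lemma}\label{glue}
If $uv$ is admissible and $|u|\ge L$, then
\[
\pro\big(X_{n+1,n+|v|}=v\,\big|\,\F_n\big)\ge\delta^{|v|}
\quad\text{almost surely on }\{X_{n-|u|+1,n}=u\}\,.
\]
In particular, if $su$ is also admissible, then so is $suv$.
\end{lemma}

\begin{proof}
The conditional probability is a product of $|v|$ values of $p$, each
of which is $0$ or at least $\delta$. Since $\beta_L<\delta$, whether
$p(a|x)$ vanishes depends only on $a$ and the $L$ most recent symbols
of $x$. So, on the given event, whether a factor vanishes depends only
on $uv$. As $uv$ is admissible, no factor vanishes.
\end{proof}

\begin{lemma}\label{join}
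Suppose that any two admissible words of length at most $L$ can be
joined. Then there is an integer $K$ such that any two admissible words
can be joined by a word of length at most $K$.
\end{lemma}

\begin{proof}
Choose a joining word for each of the finitely many ordered pairs of
admissible words of length at most $L$, and let $K$ be the largest of
their lengths. By Lemma \ref{glue}, a word that joins the last
$\min(L,|u|)$ symbols of an admissible $u$ to the first $\min(L,|v|)$
symbols of an admissible $v$ also joins $u$ to $v$.
\end{proof}

The next lemma is the only probability estimate that we need.

\begin{lemma}\label{window}
Let the chain be irreducible, let $\theta>\ln(1/\delta)$, and put
$N_\ell=[e^{\theta\ell}]$. Almost surely, for all large $\ell$, each of
the windows
\[
X_{n+1,\,n+N_\ell}\,,\qquad 0\le n\le e^{\ell^2}\,,
\]
contains every admissible word of length at most $\ell$.
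\end{lemma}

\begin{proof}
Let $v$ be admissible with $|v|\le\ell$. At any time $t$, the word
$X_{t-L+1,t}$ can be joined to $v$ by some $g$ with $|g|\le K$. By
Lemma \ref{glue}, given $\F_t$, the word $v$ occurs within the next
$K+\ell$ symbols with probability at least $\delta^{K+\ell}$. A window
contains $q=[N_\ell/(K+\ell)]$ disjoint segments of length $K+\ell$.
Conditioning successively, we see that it misses $v$ with probability
at most
\[
(1-\delta^{K+\ell})^q\le\exp(-q\,\delta^{K+\ell})\le e^{-\ell^3}
\]
for large $\ell$, because $e^\theta\delta>1$. There are at most
$\ell|A|^\ell(e^{\ell^2}+1)$ pairs $(v,n)$, so the Borel--Cantelli
Lemma applies.
\end{proof}

\section{Proof of Theorem \ref{small}}\label{proofsmall}

An increasing affine change of $f$ affects neither \eqref{spread} nor
the conclusion, so we assume $0\le f\le1$. Then $S_k$ is additive under
concatenation and $|S_k(u)|\le|u|$. Choose $\theta$ with
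$\ln(1/\delta)<\theta<\alpha/4$. By \eqref{spread}, choose admissible
words $y,z$ of a common length $d$ such that
\[
S(y)-S(z)\ge4K+2\,.
\]
Fix a realization in which all words are admissible and the conclusion
of Lemma \ref{window} holds, and let $k$ be large. The rest of the
argument is deterministic.

We first bound the blocks from above. If $R_{i-1}\le e^{k^2}$, then $w$
occurs in the window of length $N_k$ that starts at $R_{i-1}+1$, and so
$R_i\le R_{i-1}+N_k$. Since $1+m_kN_k\le e^{k^2}$, induction on $i$
gives
\begin{equation}\label{upper}
|Z_i|\le|\xi_i|\le N_k\,,\qquad 1\le i\le m_k\,.
\end{equation}

We now bound $V_k$ from below. Whatever the value of $\hat\mu_k$, we
have $S_k(wy)-S_k(wz)=S(y)-S(z)\ge4K+2$. Hence $|S_k(wv)|\ge2K+1$ for
some $v\in\{y,z\}$. Two applications of Lemma \ref{join} give words
$g,h$ of length at most $K$ such that
\[
W=w\,g\,v\,h\,w
\]
is admissible. It satisfies
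\[
|W|\le\ell:=2k+2K+d\,,\qquad
|S_k(wgvh)|\ge|S_k(wv)|-2K\ge1\,.
\]
The word $W$ depends on the realization, but Lemma \ref{window} covers
all admissible words at once. As $m_k\le e^{\ell^2}$, it shows that
$X_{1,m_k}$ contains $[m_k/N_\ell]$ disjoint occurrences of $W$.

In each occurrence, the initial and final copies of $w$ start at return
times $R_a<R_b\le m_k$. Thus $wgvh=\xi_{a+1}\cdots\xi_b$, with
$b\le m_k$ and $b-a\le\ell$. By the Cauchy--Schwarz inequality,
\[
\sum_{i=a+1}^bZ_i^2\ \ge\ \frac1\ell\Big(\sum_{i=a+1}^bZ_i\Big)^2
=\frac{S_k(wgvh)^2}{\ell}\ \ge\ \frac1\ell\,.
\]
Disjoint occurrences involve different blocks, and therefore
\begin{equation}\label{lower}
V_k\ge\frac1\ell\Big[\frac{m_k}{N_\ell}\Big]\,.
\end{equation}
Since $\ell=2k+O(1)$ and $\alpha>4\theta$, the bounds \eqref{upper} and
\eqref{lower} give $V_k>0$ and
\[
\max_{1\le i\le m_k}\frac{Z_i^2}{V_k}
\le\frac{\ell\,N_k^2}{[m_k/N_\ell]}
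=O\big(k\,e^{-(\alpha-4\theta)k}\big)\longrightarrow0\,.
\]
This proves Theorem \ref{small}.\qed

\section{Proof of Theorem \ref{boot}.}\label{proofboot}

We use Lindeberg's theorem (Billingsley, 1995, Theorem 27.2) in the
following special case.

\medskip
\noindent{\bf Theorem.} {\sl For each $k$, let
$Y_{k,1},\ldots,Y_{k,m_k}$ be independent centered random variables
whose variances add up to $1$. If $|Y_{k,j}|\le\epsilon_k$ for
constants $\epsilon_k\to0$, then $\sum_jY_{k,j}$ converges in
distribution to ${\mathcal N}(0,1)$.}

\medskip
Fix the realization. By the definition of $\hat\mu_k$ we have
$\sum_{i=1}^{m_k}Z_i=0$, so the variables $Z_{I_j}$ are independent and
centered, with variance $V_k/m_k$. Their sum is
$S_k(X^*)=(R^*_{m_k}-1)(\mu_k^*-\hat\mu_k)$. Consequently
$(\sigma_k^*)^2=V_k/(R^*_{m_k}-1)$, and when $V_k>0$,
\[
\frac{\sqrt{R^*_{m_k}-1}}{\sigma_k^*}\,\big(\mu_k^*-\hat\mu_k\big)
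=\sum_{j=1}^{m_k}\frac{Z_{I_j}}{\sqrt{V_k}}\,.
\]
By Theorem \ref{small} and Lindeberg's theorem, \eqref{clt} holds
almost surely for every irreducible chain that satisfies
\eqref{spread}.

\medskip
\noindent{\bf Proof of (a).} The quantity $n^{-1}\var(S(X_{1,n}))$ is
the Ces\`aro mean of the partial sums of the series in ${\bf H_3}$, so
it tends to $\sigma^2>0$. If \eqref{spread} failed, $S(X_{1,n})$ would
lie almost surely in a deterministic interval of length independent of
$n$, and its variance would be bounded. Hence \eqref{spread} holds, and
(a) is proved.\qed

\medskip
\noindent{\bf Proof of (b).} We first reduce to irreducible chains. Let
${\mathcal C}$ be the set of words of length at most $L$ that occur in
the realization. It is shift invariant and takes finitely many values.
By Poincar\'e recurrence, almost surely each word of ${\mathcal C}$
occurs infinitely often in both time directions. In particular,
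${\mathcal C}$ is almost surely determined by the past. Conditioning on
a value of ${\mathcal C}$ of positive probability therefore gives a
stationary chain with the same transition probabilities $p$. For this
chain, any two admissible words of length at most $L$ almost surely
occur one after the other, so it is irreducible by Lemma \ref{join}.

It remains to treat an irreducible chain for which \eqref{spread}
fails. Let $k\ge L$ and let $\xi$ be a block. Almost surely the word
$\xi w$ is admissible, and it begins and ends with $w$. By Lemma
\ref{glue} and induction, $\xi^jw$ is admissible for every $j\ge1$,
where $\xi^j$ denotes $j$ copies of $\xi$. If two blocks $\xi,\eta$ had
$S(\xi)/|\xi|>S(\eta)/|\eta|$, then the words $\xi^{j|\eta|}$ and
$\eta^{j|\xi|}$, $j\ge1$, would give \eqref{spread}. So all blocks have
the same average, which must be $\hat\mu_k$. Thus $V_k=0$ and
$\sigma_k^*=0$ for all $k\ge L$.\qed

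\end{document}
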